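# Estimating the Test Error of Memory-Bounded Classifiers: A Square-Root Threshold for Single-Pass Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the test error of a classifier can be estimated, uniformly over all distributions, from the same $n$ observations that trained it. Suppose that training makes a bounded number of passes through the data, that each prediction makes one further pass, and that at most $b$ bits are carried from one observation to the next. We construct an estimator with mean absolute error $O((b^2/n)^{1/10})$. It gives finite-sample confidence intervals that shrink whenever $b=o(\sqrt n)$, with no stability, margin or regularity condition. This threshold is sharp up to a logarithm: for some such classifier with $b=O(\sqrt n\log n)$, no estimator is uniformly consistent. If a prediction may use many passes, uniform consistency remains possible when memory times the total number of passes is $o(n^{1/7})$. The estimators are explicit but are not computationally efficient.

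## 1 Introduction

Laber and Murphy (2011) showed that standard confidence intervals for the test error can fail when the limiting decision boundary has positive probability. The test error can then remain random in the limit, so a classifier refitted to perturbed data need not have nearly the same error as the original. Goldberg and Kosorok (2011) responded by changing the classifier. They add a penalty that pulls a linear rule onto the limiting boundary, so that the usual intervals apply at each fixed distribution satisfying their conditions. Their comment raises a broader question: does irregular behavior really prevent us from learning the test error, and if not, what does?

There are two classical routes to distribution-free guarantees. The first limits the complexity of the whole classifier. For example, the training error of a classifier stored in $b$ bits is consistent when $b=o(n)$, by the counting argument behind Occam's razor (Blumer et al. 1987). This does not cover rules that consult the training set at prediction time. The second route requires stability under deletion of observations (Rogers and Wagner 1978; Devroye and Wagner 1979; Bousquet and Elisseeff 2002). Nachum et al. (2025) give a recent analysis of its role in cross-validation.

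Some restriction is necessary. Constructions of Elder (2016) and Gastpar et al. (2024) yield unstable rules whose errors cannot be estimated at all, and the latter authors ask which algorithms are estimable. Feldman et al. (2026) place this question within the general problem of estimating the probability of a data-dependent event.

We give a third sufficient condition and determine how far it extends. It limits the information that must pass between the two halves of the sample in order to make *one* prediction. This information may be different for every test point. The classifier may therefore range over a class of infinite VC dimension, and it may change everywhere when one observation is replaced. When a prediction needs one message after a common training phase, the critical amount of information is $\sqrt n$ bits, up to a logarithm (Theorems 3.2 and 3.3). For unrestricted interaction we obtain a positive result in a smaller polynomial range (Theorem 3.4).

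The estimator frees some observations for testing by overwriting them with copies of others. It chooses the overwritten positions so that the test error hardly changes. Resampling subject to a matched statistic also underlies co-sufficient sampling (see Barber and Janson 2022), and hidden duplicates appear in sample amplification (Axelrod et al. 2020). The proofs draw on correlation reduction by conditioning (Montanari 2008; Raghavendra and Tan 2012), the coupling of Marton (1996), and the principle that short protocols cannot detect a small overlap between two sets (Bar-Yossef et al. 2004).

Section 2 describes the classifiers and the resampling step. Section 3 presents the estimators and the main results. A discussion and the remaining proofs follow.

## 2 Exchanging Observations Between the Two Halves

The training set consists of $n$ i.i.d. copies of $Z=(X,Y)$, with law $P$ on a standard Borel space and $Y\in\{-1,1\}$. Let $A=(A_1,A_2,\dots)$ be the first $\lfloor n/2\rfloor$ observations and let $B=(B_1,B_2,\dots)$ be the rest. The learning rule is known and deterministic; for a randomized rule we condition on its seed.

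Write $\ell(z;\mathbf a,\mathbf b)$ for the zero-one loss at $z$ of the classifier trained on $(\mathbf a,\mathbf b)$, and put
$$\tau(\mathbf a,\mathbf b)=\int \ell(z;\mathbf a,\mathbf b)\,dP(z).$$
The target is the test error $\tau=\tau(A,B)$. All maps are assumed jointly measurable. The letters $C$ and $c$ denote positive universal constants, TV is total variation distance, and KL is relative entropy.

In a *protocol* (Yao 1979), one party holds $A$ and another holds $B$. They send bits to each other. The earlier bits determine who speaks next, and each bit is an arbitrary function of the speaker's data and the earlier bits. The inputs that produce a given transcript $\pi$ form a rectangle $\mathcal A_\pi\times\mathcal B_\pi$. For an integer $b\ge1$, consider two conditions.

- **(C1)** There are a protocol of at most $b$ bits, with transcript $t$ not depending on $x$, and a function $\sigma$ with at most $2^b$ values, such that the prediction at $x$ is a function of $(x,\,t,\,\sigma(x,t,A),\,B)$.
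- **(C2)** For every $x$, the prediction at $x$ is the last bit of a protocol of at most $b$ bits. The protocol may depend on $x$.

Suppose that an algorithm carries $s$ bits between observations, trains in $r\ge1$ passes, and predicts at $x$ in one more pass. It satisfies (C1) with $b=2rs$, because the parties can hand its state back and forth. One example fits a finite-precision model and then refines it separately for each $x$ by a pass of locally weighted stochastic gradient descent.

Condition (C2) allows many passes per prediction. It holds with $b=O(hK\log n)$ for a tree of depth $h$ grown from the top, with each split chosen from $K$ candidates on the basis of class counts. Only the nodes on the path of $x$ need to be computed.

We now define the *exchange*. Its inputs are a set $M$ of $m$ indices common to both halves, a rate $\theta$, and a set $\mathcal C$ containing $A$. For $D\subseteq M$, let $A^D$ be $A$ with $A_i$ replaced by $B_i$ for all $i\in D$.

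1. Form $J\subseteq M$ by including each index independently with probability $\theta$.
2. Draw $D$ uniformly among the subsets of $J$ for which $A^D\in\mathcal C$. The empty set always qualifies.
3. Put $A'=A^D$.

The observations $A_i$, $i\in D$, have been removed from the training set $(A',B)$. We study the exchange under the following condition.

- **(R)** Apart from some entries with indices outside $M$, which are held fixed, $(A,B)$ is an i.i.d. sample from $P$ conditioned on a rectangle $\mathcal C\times\mathcal D$ of probability at least $e^{-\alpha}$. Here $\alpha\ge1$ and $1/m\le\theta\le\min(1/4,m^{-1/2})$.

For any law $\lambda$ of the entries indexed by $M$, the chain rule and convexity give $E_J\mathrm{KL}(\lambda_J\|P^J)\le\theta\,\mathrm{KL}(\lambda\|P^M)$. Pinsker's inequality then gives
$$E_J\,\mathrm{TV}(\lambda_J,P^J)\le\sqrt{\theta\,\mathrm{KL}(\lambda\|P^M)}.\tag{1}$$

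The first lemma shows that the removed observations form a valid test set for $(A',B)$. An average over the empty set is taken to be zero.

**Lemma 2.1.** *Assume (R). For every fixed function $F$ with values in $[-1,1]$,*
$$E\Big|\frac1{|D|}\sum_{i\in D}F(A_i;A',B)-\int F(z;A',B)\,dP(z)\Big|\le C\Big(\sqrt{\frac{\alpha}{\theta m}}+\sqrt{\theta\alpha}+e^{-\alpha}\Big).$$

*Proof of Lemma 2.1.* Let $q$ be the fraction of subsets $D\subseteq J$ with $A^D\in\mathcal C$. For an unconditioned i.i.d. sample, $q$ is the probability that $A\in\mathcal C$ given $J$, the unordered pairs $\{A_i,B_i\}$ for $i\in J$, and all other entries. Hence $\{A\in\mathcal C,\ q\le e^{-2\alpha}\}$ has unconditioned probability at most $e^{-2\alpha}$.

Conditioning on $A\in\mathcal C$ multiplies this by at most $e^\alpha$. Since $q$ involves $B$ only through $B_J$, (1) shows that under (R)
$$\Pr(q\le e^{-2\alpha})\le e^{-\alpha}+\sqrt{\theta\alpha}.$$

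Now consider a reference experiment in which the sample is unconditioned and $D$ is uniform on all subsets of $J$. Given $D$, the observations $A_D$ are then independent of $(A^D,B)$. By Hoeffding's inequality, the error in the lemma exceeds $u\in[0,2]$ with reference probability at most
$$2Ee^{-|D|u^2/2}\le 2e^{-c\theta mu^2}.$$
On $\{q>e^{-2\alpha}\}$, the actual experiment has density at most $e^{3\alpha}$ with respect to the reference experiment. Integrating $\min(1,2e^{3\alpha-c\theta mu^2})$ over $u$ completes the proof. ∎

The sample $(A',B)$ contains duplicates, and their positions were selected using the data. The second lemma shows that a short conversation notices neither fact.

**Lemma 2.2.** *Assume (R).*

*(a) For any protocol of at most $L$ bits, the laws of its transcript on $(A',B)$ and on $(A,B)$ are within total variation distance $C\theta\sqrt{m(\alpha+L)}$.*

*(b) For any function $S$ with at most $2^L$ values, the laws of $(S(A'),B)$ and $(S(A),B)$ are within total variation distance $C\big(\theta\sqrt m+\sqrt{\theta(\alpha+L)}\big)$.*

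The proof is in the Appendix. The two lemmas indicate where the square root comes from. Lemma 2.1 needs the number $\theta m$ of candidate positions to be much larger than $\alpha$, while Lemma 2.2(b) needs it to be much smaller than $\sqrt m$.

## 3 The Estimator and Its Properties

It remains to choose $\mathcal C$, without knowing $P$, so that the exchange nearly preserves the test error. Assume (C1), and set
$$\varepsilon=(b^2/n)^{1/10},\quad m=\lfloor n/4\rfloor,\quad R=\lceil\varepsilon^{-2}\rceil,\quad \alpha=2(R+1)b,\quad \theta=\frac{\alpha}{\varepsilon^2m}.$$
If $\varepsilon$ exceeds a sufficiently small universal constant, report $1/2$.

Otherwise, draw $R$ indices independently and uniformly from $\{m+1,\dots,2m\}$. Call the corresponding entries of $B$ *probes*, and denote their covariates by $U_1,\dots,U_R$. With $t$ the observed training transcript, define
$$\mathcal C=\{\mathbf a\in\mathcal A_t:\ \sigma(U_r,t,\mathbf a)=\sigma(U_r,t,A)\text{ for }r=1,\dots,R\}.\tag{2}$$
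Perform the exchange on $M=\{1,\dots,m\}$ and report
$$\hat\tau=\frac1{|D|}\sum_{i\in D}\ell(A_i;A',B).\tag{3}$$

**Remark 3.1.** The classifier trained on $(A',B)$ is used only for estimation. The target is the error of the original classifier, trained on all $n$ observations. The two classifiers may disagree on a large fraction of test points; we show only that their errors are close. Averaging (3) over the auxiliary randomness gives a nonrandomized estimator with no larger mean absolute error.

**Theorem 3.2.** *Assume (C1). For every $n$ and every $P$,*
$$E|\hat\tau-\tau|\le C(b^2/n)^{1/10}.$$
*Consequently, for $0<\gamma<1$, the interval $\hat\tau\pm C\gamma^{-1}(b^2/n)^{1/10}$ covers $\tau$ with probability at least $1-\gamma$ under every $P$.*

Occam's razor might suggest that $b=o(n)$ should be enough. The next theorem shows that it is not, whatever estimator is used.

**Theorem 3.3.** *Let $n\ge20$ and $b\ge C\log n$. There is a classifier satisfying (C1), on a finite covariate space depending on $n$ and $b$, such that every estimator $\tilde\tau$ obeys*
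$$\sup_P E|\tilde\tau-\tau|\ge c\min\Big\{1,\frac{b^2}{n\log^2n}\Big\}.$$
*The same lower bound holds for the worst-case expected length of any interval with coverage at least $3/4$ under every $P$. The classifier can be run with $b$ bits of memory, one training pass, and one pass per prediction.*

Thus all rules satisfying (C1) admit uniformly consistent error estimates if $b=o(\sqrt n)$, and some do not when $b$ is of order $\sqrt n\log n$.

Under (C2), a further difficulty arises. In (2), a probe taken from $B$ is shown only to the party holding $A$. An interactive prediction involves both parties, and every available probe belongs to one of them. We therefore use repeated exchanges to produce the probes themselves.

**Theorem 3.4.** *Assume (C2) with $b\ge\log_2n$. There is an estimator $\hat\tau$, constructed in the Appendix from the rule and the training set alone, such that for every $P$*
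$$E|\hat\tau-\tau|\le C(b^7/n)^{1/28}.$$

Confidence intervals follow as in Theorem 3.2. All three theorems are proved in the Appendix.

## 4 Discussion

Irregularity and instability do not by themselves prevent uniformly valid inference about the test error. Below the stated memory limits, the classifier need not be modified. Above the square-root threshold, inference can fail because each prediction can combine a global summary of the sample with a local look at it. In our counterexample, each of these uses only about $\sqrt n\log n$ bits.

Several questions remain. We have not optimized the exponents $1/10$ and $1/28$, and for a linear classifier in fixed dimension the classical bounds are shorter. A factor of $\log n$ separates the thresholds in Theorems 3.2 and 3.3. Under (C2) we have located the threshold only between the orders $n^{1/7}$ and $\sqrt n\log n$. Finally, sampling $D$ may take exponential time, and it would be useful to identify rules for which it can be done quickly.

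## A Proofs

We begin with two facts used in the proof of Lemma 2.2. Under (R), $A$ and $B$ are independent. Denote the law of $A$ by $\mu$.

**Fact 1.** *Perform the exchange with $B_M$ replaced by $W\sim P^M$, independent of $(A,J)$. Then $A'\sim\mu$, independently of $J$. Let $\mathcal E\subseteq\mathcal C$ have unconditioned probability at least $e^{-\beta}$. Given $J$ and $A'\in\mathcal E$, the density of $W_J$ with respect to $P^J$ dominates a function $\nu_J\ge0$ such that*

*(i) $E_J\int\nu_J\,dP^J\ge1-\sqrt{\theta\beta}$;*

*(ii) for each $K\subseteq J$, the marginal of $\nu_J$ on $K$ is at most $2^{|K|}$.*

*Proof.* Let $W'$ be $W$ with $W_i$ replaced by $A_i$ for $i\in D$. Given $J$, the density of $(A,W,D)$ is proportional to $1\{A\in\mathcal C\}1\{A^D\in\mathcal C\}/q$, with $q$ as in Lemma 2.1. This density is unchanged when $A_D$ and $W_D$ are swapped. Hence $(A',W',J)$ has the law of $(A,W,J)$.

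Condition on $J$ and on $A'\in\mathcal E$. Then $W'$ is i.i.d. and independent of $A'$. Let $\rho_J$ be the density of $A'_J$, and retain the outcome with probability $\min(1,1/\rho_J(A'_J))$. Let $\nu_J$ be the sub-density of $W_J$ on the retained event. Property (i) follows from (1).

On the retained event, the sub-law of $(A'_J,W'_J)$ is dominated by $P^J\otimes P^J$. Each $W_i$ equals either $A'_i$ or $W'_i$. Summing over the $2^{|K|}$ possibilities proves (ii). ∎

**Fact 2.** *Let $\lambda\ll P^M$, and order the indices of $M$. Let $r_i$ be the conditional density under $\lambda$ of coordinate $i$ given the earlier ones. Fix $a\in\{1/2,1\}$, and take independent $W_i\sim P$ and $u_i\sim\mathrm{Unif}(0,1)$.*

*Generate $\tilde B$ sequentially. If $u_i\le\min(a,r_i(W_i))$, accept $i$ and put $\tilde B_i=W_i$. Otherwise draw $\tilde B_i$ from the density proportional to $r_i-\min(a,r_i)$. Then $\tilde B\sim\lambda$, and*
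$$\sum_iE\big(1-\sqrt{r_i(W_i)}\big)^2\le \mathrm{KL}(\lambda\|P^M).\tag{4}$$

*Proof.* The accepted and rejected sub-densities add up to $r_i$. Squared Hellinger distance is at most relative entropy, so (4) follows from the chain rule. ∎

*Proof of Lemma 2.2(a).* Fix a transcript $\pi$ with probability $p_\pi>0$ on $(A,B)$. Put $\beta=\alpha+\log(1/p_\pi)$ and $\mathcal E=\mathcal C\cap\mathcal A_\pi$. Let $\lambda_\pi$ be the law of $B_M$ given $B\in\mathcal B_\pi$, so that $\mathrm{KL}(\lambda_\pi\|P^M)\le\beta$. With $\nu_J$ from Fact 1, define
$$f(w)=E_J\,\nu_J(w_J),\qquad f_i(w)=E_J\,1\{i\in J\}\nu_J(w_J).$$
By Bayes' formula, $\Pr(A'\in\mathcal E\mid B_M=w)\ge\mu(\mathcal E)f(w)$. Therefore the probability $p'_\pi$ of $\pi$ on $(A',B)$ satisfies
$$p'_\pi\ge p_\pi\int f\,d\lambda_\pi.$$

Apply Fact 2 to $\lambda_\pi$ with $a=1$. Pointwise,
$$f(\tilde B)\ge f(W)-\sum_i1\{i\text{ rejected}\}f_i(W).\tag{5}$$
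Since $(1-r)_+\le2|1-\sqrt r|$, Jensen's inequality and (4) give
$$\sum_iE\big[\Pr(i\text{ rejected}\mid W)^2\big]\le4\beta.$$
Let $J'$ be an independent copy of $J$. Property (ii) gives $\int\nu_J\nu_{J'}\,dP^M\le2^{|J\cap J'|}$, so
$$\sum_iEf_i(W)^2\le E\big[|J\cap J'|\,2^{|J\cap J'|}\big]=2m\theta^2(1+\theta^2)^{m-1}\le Cm\theta^2.$$
Take expectations in (5) and apply the Cauchy–Schwarz inequality. This yields
$$\int f\,d\lambda_\pi\ge1-\sqrt{\theta\beta}-C\theta\sqrt{m\beta}\ge1-C\theta\sqrt{m\beta},$$
where the last step uses $\theta m\ge1$.

The total variation distance equals $\sum_\pi(p_\pi-p'_\pi)_+$, and the $p_\pi$-average of $\beta$ is at most $\alpha+L$. Jensen's inequality finishes the proof. ∎

*Proof of Lemma 2.2(b).* Given $B_M$, the rest of $B$ is independent of $(A,J,D)$. It therefore suffices to treat $B_M$. Denote its law by $\lambda$, and apply Fact 2 with $a=1/2$.

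Put $H=\{i:u_i\le1/2\}$. Form $J$ by keeping each element of $H$ independently with probability $2\theta$. Then $J$ has the law required for an exchange and is independent of $W$. Perform the exchange using $(J,W)$, and put $\Sigma=S(A')$. By Fact 1, $\Sigma$ has the law of $S(A)$ and is independent of $(J,H)$.

We first show that $\Sigma$ is nearly independent of $(H,W)$. Fix a value $s$, and take $\nu_J$ from Fact 1 with $\mathcal E=\mathcal C\cap S^{-1}(s)$. Given $\Sigma=s$, the density of $(H,W)$ relative to its unconditional law is at least $E[\nu_J(w_J)\mid H]$.

Complete $\nu_J$ to a probability density $\bar\nu_J$ by adding a constant. Its marginal on any $K\subseteq J$ is at most $3^{|K|}$. The function $E[\bar\nu_J(w_J)\mid H]$ thus has mean one and second moment at most
$$E\,3^{|J\cap J'|}=(1+4\theta^2)^m,$$
where $J$ and $J'$ are conditionally independent copies given $H$. Its standard deviation is at most $C\theta\sqrt m$. By property (i), the added mass is at most $\sqrt{\theta(\alpha+L)}$ on average over $J$ and $s$. Hence the law of $(\Sigma,(H,W))$ is within
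$$C\theta\sqrt m+\sqrt{\theta(\alpha+L)}$$
of the product of its marginals. The same bound holds for $(\Sigma,\tilde B)$, because $\tilde B$ is independent of $\Sigma$ given $(H,W)$.

It remains to compare this experiment with the actual exchange. Let $J^*$ be the set of accepted indices in $J$. Since $(1/2-r)_+\le6(1-\sqrt r)^2$, (4) gives
$$\Pr(J^*\ne J)\le2\theta\sum_iE\big(1/2-r_i(W_i)\big)_+\le12\,\theta\alpha.$$
When $J^*=J$, the exchange using $(J^*,\tilde B)$ can be coupled to equal the exchange using $(J,W)$.

Each $r_i$ depends only on the earlier entries of $\tilde B$. Consequently, given $\tilde B$, the indices belong to $J^*$ independently, with probabilities $\theta w_i$, where $w_i=\min(2,1/r_i(\tilde B_i))$. For $r>0$,
$$r\{\min(2,1/r)-1\}^2\le6(1-\sqrt r)^2.$$
The mean relative entropy of this conditional law from independent inclusion at rate $\theta$ is therefore at most
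$$2\theta\sum_iE(w_i-1)^2\le12\,\theta\alpha.$$
By Pinsker's inequality, the law of $(J^*,\tilde B)$ is within $C\sqrt{\theta\alpha}$ of the law of $(J,B_M)$ in the actual exchange. Both pairs are independent of $A$. Adding the three errors proves the claim, since we may assume $\theta\alpha\le1$. ∎

*Proof of Theorem 3.2.* We may assume that $\varepsilon$ is small. Then $\theta\sqrt m\le C\varepsilon$, and $\theta$ lies in the range required by (R).

Let $\xi_r$ consist of $t$, the indices and values of the first $r$ probes, and their messages $\sigma(U_j,t,A)$. Given these indices and values, $\xi_r$ specifies one of at most $2^{(R+1)b}$ rectangles that partition the remaining data. Thus, given $\xi_r$, the half $A$ is independent of $B$. Denote its conditional law by $\mu_r$.

We first show that the probes nearly determine the test error. Put
$$v_r=\operatorname{Var}_{\mu_r}\tau(\cdot,B),\qquad g=\tau(\cdot,B)-\int\tau(\cdot,B)\,d\mu_r.$$
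Let $\Pi_x$ be conditional expectation given $\sigma(x,t,\cdot)$, regarded as an orthogonal projection on $L^2(\mu_r)$. Its rank is at most $2^b$. Define $K=\int\Pi_x\,dP$, and let $\hat K$ be the average of $\Pi_x$ over the covariates of $B_{m+1},\dots,B_{2m}$.

On $\mathcal A_t$, the loss $\ell(z;\cdot,B)$ is a function of $\sigma(x,t,\cdot)$, with standard deviation at most $1/2$. Hence
$$v_r=\int\langle g,\ell(z;\cdot,B)\rangle\,dP(z)\le\tfrac12\int\|\Pi_xg\|\,dP\le\tfrac12\langle g,Kg\rangle^{1/2}.$$
Given $(\xi_r,B)$, the next probe reduces the variance by $\langle g,\hat Kg\rangle$ in expectation. Writing $\delta_r=\|\hat K-K\|$ for the operator norm, we obtain
$$Ev_{r+1}\le Ev_r-4Ev_r^2+E(\delta_rv_r)\le Ev_r-3(Ev_r)^2+\tfrac14E\delta_r^2.\tag{6}$$

To bound $\delta_r$, condition on the indices and values of the first $r$ probes only. Fix one of the at most $2^{(R+1)b}$ possibilities for $(t,\mu_r)$. The entries already probed contribute at most $R/m$ to the norm. The other entries are i.i.d.

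For self-adjoint $d\times d$ matrices $T_i$ and independent random signs $e_i$,
$$E\Big\|\sum_ie_iT_i\Big\|\le\Big(2\Big\|\sum_iT_i^2\Big\|\log 2d\Big)^{1/2}$$
(Tropp 2015, Theorem 4.1.1). Symmetrize, and apply this inequality on the span of the ranges of the sampled projections, which has dimension at most $m2^b$. The expected norm of the i.i.d. part is at most $C\sqrt{(b+\log m)/m}$. By the bounded differences inequality, its deviations are sub-Gaussian with variance proxy $C/m$. A union bound over the possibilities for $(t,\mu_r)$ now gives
$$E\delta_r^2\le C(\alpha+\log m)/m\le C\varepsilon^4.$$

The sequence $Ev_r$ is nonincreasing. By (6), either $Ev_R\le C\varepsilon^2$, or $Ev_{r+1}\le Ev_r-2(Ev_r)^2$ for all $r<R$. In the latter case $Ev_R\le1/(2R)$. In both cases,
$$E|\tau-\bar\tau|\le C\varepsilon,\qquad\text{where }\bar\tau=\int\tau(\cdot,B)\,d\mu_R.\tag{7}$$

Next, condition on $\xi_R$. Except with probability $2^{(R+1)b}e^{-\alpha}\le C\varepsilon$, its rectangle has probability at least $e^{-\alpha}$. Then (R) holds with the set $\mathcal C$ in (2), and Lemma 2.1 gives
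$$E|\hat\tau-\tau(A',B)|\le C\varepsilon.\tag{8}$$

For the analysis only, draw fresh observations $Z'_1,\dots,Z'_R$ from $P$, and put
$$\bar\ell(\mathbf a)=R^{-1}\sum_{r}\ell(Z'_r;\mathbf a,B).$$
Both $E|\bar\ell(A)-\tau|$ and $E|\bar\ell(A')-\tau(A',B)|$ are at most $R^{-1/2}\le\varepsilon$.

Fix $\xi_R$ and the fresh observations. For $\mathbf a\in\mathcal C$, the quantity $|\bar\ell(\mathbf a)-\bar\tau|$ is a bounded function of $B$ and the $R$ messages $\sigma(X'_r,t,\mathbf a)$. Lemma 2.2(b) with $L=Rb$, together with (7), gives
$$E|\bar\ell(A')-\bar\tau|\le E|\bar\ell(A)-\bar\tau|+C\varepsilon\le C\varepsilon.$$
Hence $E|\tau(A',B)-\bar\tau|\le C\varepsilon$. Combining this with (7) and (8) proves the risk bound. Markov's inequality gives the interval. ∎

*Proof of Theorem 3.3.* We use polynomial secret sharing (Shamir 1979). As in Elder (2016) and Gastpar et al. (2024), the sample falls just short of revealing a secret that determines the test error. Here we use a separate secret for each possible vector of cell counts, so that a prediction needs the observations of only one cell.

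Let $p$ be a prime in $[n^3,2n^3]$, and let $k$ be an integer with $1\le k\le\sqrt n$. For each $v\in\{0,\dots,n\}^k$, draw an independent fair bit $s_v$. For $1\le j\le k$, let $f_{v,j}$ be a polynomial over $\mathbb F_p$ of degree at most $v_j$, with constant term $s_v$. All its other coefficients are independent and uniform.

These choices define a random distribution $P$. An observation has label $Y=1$ and covariate $X=(j,u,(w_v)_v)$, generated as follows.

- The cell $j$ equals each of $1,\dots,k$ with probability $k/n$, and equals $0$ otherwise.
- Independently, $u$ is uniform on $\mathbb F_p\setminus\{0\}$.
- For $j\ge1$ we set $w_v=f_{v,j}(u)$, and for $j=0$ we set $w_v=0$.

Let $N=(N_1,\dots,N_k)$ be the training counts. Call cell $j\ge1$ *usable* if $N_j\le20k$ and its training values of $u$ are distinct. For a usable cell, let $\hat f_j$ be the polynomial of degree at most $N_j$ through $(0,0)$ and the training pairs $(u,w_N)$ in that cell. The classifier predicts $-1$ exactly when the test point lies in a usable cell $j$ and satisfies $w_N=\hat f_j(u)$.

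One training pass computes $N$. One prediction pass stores at most $20k$ pairs from $\mathbb F_p^2$. Thus the memory requirement and (C1) both hold with $Ck\log n$ bits. Take
$$k=\min\{\lfloor\sqrt n\rfloor,\lfloor b/(C\log n)\rfloor\}.$$

A polynomial with $N_j$ uniform nonconstant coefficients takes independent uniform values at any $N_j$ or fewer distinct nonzero points, whatever its constant term. The polynomials with $v\ne N$ are independent of those with $v=N$. Therefore $s_N$ is still a fair bit given the entire training set.

Let $\rho$ be the total probability of the usable cells. By Markov's inequality and a union bound over collisions, a cell is unusable with probability at most $1/20+\binom n2/(p-1)\le1/10$. Hence $E\rho\ge0.9\,k^2/n$.

If $s_N=0$, then $\hat f_j=f_{N,j}$ in every usable cell, so $\tau=\rho$. If $s_N=1$, the two polynomials agree at exactly the $N_j$ training arguments, so
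$$\tau=\sum_{j\text{ usable}}\frac kn\,\frac{N_j}{p-1}\le\rho/2.$$
Given the sample, $\tau$ thus takes two equally likely values at least $\rho/2$ apart. Every estimator has Bayes risk at least $E\rho/4\ge k^2/(5n)$.

An interval with coverage $3/4$ contains both values with probability at least $1/2$. Since $\rho\le k^2/n$, its expected length under the prior is at least $\frac12(0.9-0.5)k^2/n=k^2/(5n)$. Substituting the value of $k$ proves both claims. ∎

*Proof of Theorem 3.4.* Set
$$\varepsilon=(b^7/n)^{1/28},\quad G=\lceil b/\varepsilon^4\rceil,\quad m=\lfloor n/(2G)\rfloor,\quad\alpha=4bG,\quad\theta=\frac{\alpha}{\varepsilon^4m}.$$
We may again assume that $\varepsilon$ is small. Then
$$\sqrt{\alpha/(\theta m)}=\varepsilon^2,\qquad\theta\sqrt{m\alpha}\le Cb^{7/2}\varepsilon^{-12}n^{-1/2}=C\varepsilon^2.$$
So the errors in Lemma 2.1, and in Lemma 2.2(a) with $L=2b$, are at most $C\varepsilon^2$. Write $T(z;\mathbf a,\mathbf b)$ for the transcript of the prediction protocol at the covariate of $z$.

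We first construct the estimator. Choose disjoint index blocks $M_1,\dots,M_G$ of size $m$. Let $\mathcal C_0$ and $\mathcal D_0$ be the full spaces of values of the two halves. At stage $j$, toss a fair coin.

- On heads, perform the exchange on $M_j$ with the set $\mathcal C_{j-1}$. Choose $i$ uniformly from $D$, and record $i$ and $T(A_i;A',B)$. If $D$ is empty, record only that fact.
- On tails, do the same with the roles of the halves reversed, using $\mathcal D_{j-1}$.

Every stage starts from the original $A$ and $B$. Implement each uniform choice by taking the first admissible item in an independent random ordering.

Treat these random numbers, and blocks $1,\dots,j$ of both halves, as known to both parties. The record of the first $j$ stages is then the transcript of a deterministic protocol. It has at most $2bj$ bits, since an index costs at most $b$ bits and $D$ itself is not recorded. Define $\mathcal C_j\times\mathcal D_j$ to be the rectangle of this transcript, among inputs agreeing with $(A,B)$ on the first $j$ blocks. This definition does not involve $P$.

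Choose $s$ uniformly from $\{0,\dots,G-1\}$ and run $s$ stages. Then perform an exchange on $M_{s+1}$ with the set $\mathcal C_s$, and report (3).

For the analysis, let $\xi_j$ consist of the random numbers, blocks and record through stage $j$. Given $\xi_j$, the remaining entries are i.i.d. conditioned on $\mathcal C_j\times\mathcal D_j$. Condition (R) holds for the next block except with probability $2^{2bG}e^{-\alpha}\le C\varepsilon^2$. We absorb this exception into the errors below.

Let $\mu,\lambda$ be the laws of $A,B$ given $\xi_s$, and let $\mu^+,\lambda^+$ be their laws given $\xi_{s+1}$. Write $Q_z(\mu,\lambda)$ for the law of $T(z;\cdot,\cdot)$ under $\mu\otimes\lambda$. For a fresh $Z$, the transcript $T(Z;A,B)$ has entropy at most $b$ given $Z$. The chain rule, averaged over $s$, therefore gives
$$E\,\mathrm{KL}\big(Q_Z(\mu^+,\lambda^+)\,\|\,Q_Z(\mu,\lambda)\big)\le b/G\le\varepsilon^4.$$
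The law $Q_z(\mu,\lambda)$ assigns mass $\mu(\mathcal A_\pi)\lambda(\mathcal B_\pi)$ to $\pi$. So this relative entropy is the sum of the relative entropies of $Q_Z(\mu^+,\lambda^+)$ from $Q_Z(\mu,\lambda^+)$ and from $Q_Z(\mu^+,\lambda)$. Pinsker's inequality and the triangle inequality give
$$E\,\mathrm{TV}\big(Q_Z(\mu,\lambda^+),Q_Z(\mu,\lambda)\big)\le C\varepsilon^2,\tag{9}$$
and likewise with $(\mu^+,\lambda)$ in place of $(\mu,\lambda^+)$.

We next deduce that predictions at two fresh points are nearly independent given $\xi_s$. Let $Z,Z'\sim P$, $A^*\sim\mu$ and $B^*\sim\lambda$ be independent of each other and of the data, conditionally on $\xi_s$. Let $d_B$ be the total variation distance between the joint law of
$$\big(T(Z;A^*,B),\ T(Z';A,B)\big)$$
and the product of its marginals, computed given $(Z,Z')$ and then averaged over $(Z,Z')$. Define $d_A$ in the same way, using $T(Z;A,B^*)$ as the first coordinate.

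Choose a $\{0,1\}$-valued test $\varphi$ attaining $d_B$, and put
$$F(z';\mathbf a,\mathbf b)=E_{Z,A^*,B^*}\Big[\varphi\big(Z,T(Z;A^*,\mathbf b),z',T(z';\mathbf a,\mathbf b)\big)-\varphi\big(Z,T(Z;A^*,B^*),z',T(z';\mathbf a,\mathbf b)\big)\Big].$$
Then $E[F(Z';A,B)\mid\xi_s]=d_B$. For each $z'$, the function $F$ is an average of functions computed by protocols of at most $2b$ bits.

Suppose that stage $s+1$ has heads, and interpret $F$ as zero if $D$ is empty. Lemmas 2.1 and 2.2(a) show that the conditional expectation of $F(A_i;A',B)$ is at least $d_B-C\varepsilon^2$. On the other hand, $A_i$ and $T(A_i;A',B)$ are determined by $\xi_{s+1}$, given which $B\sim\lambda^+$. The same expectation is therefore at most that of $\mathrm{TV}(Q_Z(\mu,\lambda^+),Q_Z(\mu,\lambda))$. Since heads has probability $1/2$, (9) gives $Ed_B\le C\varepsilon^2$. Using tails gives $Ed_A\le C\varepsilon^2$.

Given $(\xi_s,Z,Z')$, the joint law of $T(Z;A,B)$ and $T(Z';A,B)$ has density $\rho_A\rho_B$ relative to the product of its marginals, where
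$$\rho_A=\frac{\mu(\mathcal A_\pi\cap\mathcal A_{\pi'})}{\mu(\mathcal A_\pi)\mu(\mathcal A_{\pi'})},\qquad\rho_B=\frac{\lambda(\mathcal B_\pi\cap\mathcal B_{\pi'})}{\lambda(\mathcal B_\pi)\lambda(\mathcal B_{\pi'})}.$$
Under the product law, $(1-\rho_A)_+$ and $(1-\rho_B)_+$ have averages $d_A$ and $d_B$. Moreover,
$$(1-\rho_A\rho_B)_+\le(1-\rho_A)_++(1-\rho_B)_+.$$
The conditional variance of $\tau$ is the average covariance of the losses at $Z$ and $Z'$, and these losses are functions of the two transcripts. Hence, with $\bar\tau=E(\tau\mid\xi_s)$,
$$E(\tau-\bar\tau)^2\le E(d_A+d_B)\le C\varepsilon^2.\tag{10}$$

Finally, for any $(\mathbf a,\mathbf b)$,
$$\big(\tau(\mathbf a,\mathbf b)-\bar\tau\big)^2=E_{Z,Z'}\big[(\ell(Z;\mathbf a,\mathbf b)-\bar\tau)(\ell(Z';\mathbf a,\mathbf b)-\bar\tau)\big].$$
This is again an average of bounded functions computed with $2b$ bits. For the final exchange, Lemma 2.2(a) and (10) give $E(\tau(A',B)-\bar\tau)^2\le C\varepsilon^2$. Lemma 2.1 gives $E|\hat\tau-\tau(A',B)|\le C\varepsilon^2$. Together with (10), these bounds yield $E|\hat\tau-\tau|\le C\varepsilon$. ∎
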